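\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nn}{\langle\nu\rangle}
\newcommand{\Rp}{R_{\text{popul}}}
\newcommand{\Rt}{R_{\text{train}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Adaptivity and minimax optimality of the random projection classification method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.6in}

\begin{abstract}
We describe, in fixed dimension $d$, the decision regions that can be reached by thresholding the best of $n$ random polynomials. After one fixed linear change of the polynomial features, the method acts as an optimally grown decision tree with about $\ln n$ leaves. Every dyadic tree with $t$ leaves, carrying polynomial rules of bounded degree, is reproduced to any polynomial accuracy by a single draw with probability at least $\exp(-t\polylog t)$. Conversely, outside an event of probability $e^{-t}$, every thresholding of the draw is close to a tree with $t\polylog t$ leaves and rules of degree $O(\ln^2t)$. As a result, one Gaussian random function with no hyperparameters attains the minimax classification rates, up to logarithms, simultaneously for H\"older and Besov regression functions, low-dimensional supports and smooth decision boundaries, at all orders of smoothness. In regression, Gaussian priors are known to be incapable of such spatial adaptation. With plain monomial features the method is much weaker: it acts as the best polynomial of degree about $(\ln n)^{1/(d+1)}$. Finally, we exhibit distributions on which random selection from $N$ samples has reducible error $N^{-1+1/d}\polylog N$, while every best-fitting polynomial of every degree has expected reducible error bounded away from zero.
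\end{abstract}

\section{Introduction}
Suppose that points of $\mathbb{R}^d$ are to be sorted into two classes on the basis of $N$ labeled examples. Coupkova and Boutin \cite{CB} studied the following procedure, called \emph{thresholding after random projection}. Each point is replaced by the vector of its monomials of degree at most $k$. This vector is projected on $n$ random lines, and one keeps the line and the threshold with the fewest training errors. They showed that the generalization gap is of order at most $\sqrt{\ln n/N}$ for every $k$, and that the Bayes error is approached for suitably large $k$ and $n$. They also suggested that drawing the parameters at random may be much better than optimizing them.

These results put a price of $\ln n$ on the use of $n$ projections, and leave open what is obtained for that price. Which classification problems can be solved with $n$ projections? Can the method be statistically optimal? There is reason for doubt. The coefficients are drawn without looking at the data, so nothing in the method is designed to find the smoothness of the problem or the places where the decision boundary has fine detail.

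Our main result, Theorem \ref{trees}, shows that the method finds both. We keep the same space of polynomials and change its coordinates, replacing the monomials by Chebyshev polynomials with one fixed sequence of weights. The sign of the random polynomial then behaves like a \emph{random decision tree}. Every tree with $t$ leaves appears with probability at least $\exp(-t\polylog t)$, however unbalanced it is, and classifiers far from all trees of about that size have total probability at most $e^{-t}$. Thus a blind search in a fixed linear space performs nonlinear approximation. The theorem concerns each classifier individually and involves no smoothness class.

The reason is that a sign does not change when the function is multiplied by a positive weight. A Gaussian function has very small fluctuations at fine scales, and this is what limits it in regression. These fluctuations nevertheless decide the sign in any cube where the coarser part of the function nearly vanishes. With our weights, the coarser part is locally described by polylogarithmically many numbers. Making all of them small plays the role of splitting a node of a tree.

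Theorem \ref{monomials} gives the corresponding two-sided answer for the original monomial features. There, $n$ projections are worth one polynomial of degree about $(\ln n)^{1/(d+1)}$, no matter how large $k$ is.

In the last part of the paper we draw the statistical consequences. A single version of the method is minimax optimal, up to logarithms, over the standard nonparametric models (Theorem \ref{rates} and Section \ref{boundary}). When the labels are noiseless, it suffices to stop at the first random polynomial that fits them (Theorem \ref{interpolation}). Theorem \ref{gain} confirms the suggestion of \cite{CB} for the new features, by comparing actual errors: random selection can succeed where optimization fails at every degree. Corollary \ref{howmany} determines how many projections a smooth boundary requires, for both sets of features.

The results are asymptotic and the dimension is fixed. We have not optimized the constants or the powers of the logarithms, and we make no claim of computational efficiency. The two directions of Theorem \ref{trees} match in the number of leaves, up to logarithms, but not in the degree of the rules used in the leaves.

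\section*{Related works}
\textbf{Random projection for classification.} Existing guarantees rest on sufficient conditions, such as a large margin \cite{blum} or a low-dimensional sufficient subspace \cite{CS}. The probability that one random classifier is nearly optimal is called the Rashomon ratio, and its role for the present method is developed in \cite{CB,CBrash}. Theorems \ref{trees} and \ref{monomials} bound it from both sides for every distribution with a bounded density.\\
\textbf{Adaptive partitions.} Dyadic decision trees adapt to many features of a classification problem \cite{SN}. Binev, Cohen, Dahmen and DeVore \cite{BCDD} placed hyperplanes in the leaves, obtained the Besov rate of Theorem \ref{rates}(b) for smoothness at most two, and noted that higher degrees would extend this range. Our comparison class is theirs, with higher-order rules. The minimax rates themselves are known \cite{AT,KT}. Our contribution is that they are reached by a procedure which contains no partition and selects no scale.\\
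\textbf{Gaussian priors.} In regression, the usual Gaussian priors are optimal only when their regularity matches that of the truth \cite{VZ08,castillo}. Adaptation is obtained by adding a random hyperparameter \cite{VZ09}, and no Gaussian prior is optimal over spatially inhomogeneous Besov classes \cite{AW}. The closest result to ours is that of Agapiou and Castillo \cite{AC}. They use weights of the same log-power type and obtain adaptation without hyperparameters by giving the coefficients heavy tails. We show that Gaussian coefficients suffice when only the sign matters. Level sets of Gaussian functions are used as priors on shapes in \cite{AKRT}, and optimal boundary estimation with a prior on the boundary curve itself appears in \cite{SM}. We know of no earlier proof that a fixed Gaussian law adapts to all the classes considered here.\\
\textbf{Simplicity of random classifiers.} It was argued in \cite{VCL}, largely on empirical grounds, that a random network produces a labeling with probability roughly exponential in minus its descriptive complexity. Theorem \ref{trees} is a rigorous two-sided statement of this kind for one Gaussian function, with tree size as the complexity.\\
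\textbf{Techniques.} Combining a centered small-ball estimate with a shift is standard \cite{LS,VZ08}. Forcing signs with localized functions is the barrier method of \cite{NS}. Lemma \ref{gluing} uses Newman's polynomials \cite{newman} in the manner of \cite{BRS}, and the converse in Theorem \ref{trees} uses local nondeterminism \cite{berman}. The exponent $d+1$ is familiar from small-ball estimates for analytic Gaussian functions \cite{VZ09}.

\section{Preliminaries}
\subsection*{Notation}
The training set consists of $N$ independent copies of a pair $(x,y)\in K\times\{-1,1\}$, where $K=[-\frac12,\frac12]^d$. The law of $x$ is $\mu$, and $\eta(x)=\EE(y\mid x)$. We put $\sign z=1$ for $z>0$ and $\sign z=-1$ otherwise. The training and population errors are $\Rt$ and $\Rp$, the Bayes classifier is $f^*=\sign\eta$, and the reducible error is
\[
\mc E(f)=\Rp(f)-\Rp(f^*)=\int_{\{f\ne f^*\}}|\eta|\,d\mu .
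\]
The volume of a set $S$ is $|S|$, and $\Delta(f,c)=|\{x\in K:f(x)\neq c(x)\}|$. If $\mu$ has density at most $M$, then $|\Rp(f)-\Rp(c)|\le M\Delta(f,c)$.

Distances between points are in the maximum norm. Cubes are parallel to the axes, and $2B$ is the closed cube with the same center as $B$ and twice the side. The dyadic cubes of level $j$ partition $K$ into cubes of side $2^{-j}$. A \emph{tree of order $r$} is a classifier for which $K$ is partitioned into dyadic cubes, the \emph{leaves}, such that on each leaf the classifier is a Boolean function of the signs of at most $r$ polynomials of degree at most $r$. The set of such trees with at most $t$ leaves is $\mc T(t,r)$.

The letter $C$ denotes positive constants that may change from line to line. They depend only on $d$ and on the fixed parameters $a,A,r,M,q,\beta,p,d_0$ of the statement at hand. ``Large'' means larger than such a constant.

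\subsection*{Description of the method}
For $\nu\in\mathbb N_0^d$ let $|\nu|=\sum_i\nu_i$ and $\nn=\max(1,|\nu|)$. Define
\[
T_\nu(x)=\prod_{i=1}^d\cos(\nu_i\arccos x_i),\qquad \sigma_\nu=\exp(-\ln^3\nn).
\]
The method has three steps:
\begin{itemize}
\item[(1)] map each point to the vector $(\sigma_\nu T_\nu(x))_{|\nu|\le k}$;
\item[(2)] project this vector on $n$ independent, uniformly distributed directions;
\item[(3)] return a direction, threshold and orientation with the smallest training error.
\end{itemize}
In \cite{CB}, step (1) uses $(x^\nu)_{|\nu|\le k}$, which is another basis of the same space. The length of a direction is irrelevant, so we may take its coordinates $g_\nu$ to be independent standard normal variables. The two versions then threshold independent copies of
\[
F_k=\sum_{|\nu|\le k}g_\nu\sigma_\nu T_\nu\qquad\text{and}\qquad G_k=\sum_{|\nu|\le k}g_\nu x^\nu ,
\]
respectively. Write $\mc H(F)=\{\pm\sign(F-\tau):\tau\in\mathbb R\}$, and let $\mc F_{n,k}$ be the union of these families over the $n$ copies. We use $F_k$ unless monomials are mentioned.

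For $\lambda\ge1$, a union bound shows that the event
\begin{equation}\label{event}
\Omega_\lambda=\{|g_\nu|\le\lambda\nn\text{ for all }\nu\}\qquad\text{satisfies}\qquad \PP(\Omega_\lambda)\ge1-Ce^{-\lambda^2/4}.
\end{equation}
In particular both series converge almost surely on $K$, with all their derivatives, when $k=\infty$. We allow this value throughout.

\subsection*{Classical inequalities}
The first three of the following facts can be found in \cite{LS}.

\emph{The Khatri--\v Sid\'ak inequality.} For countably many centered, jointly Gaussian variables $\xi_i$, we have $\PP(|\xi_i|\le z_i\text{ for all }i)\ge\prod_i\PP(|\xi_i|\le z_i)$.

\emph{The shift inequality.} If $\Omega=-\Omega$ is a Borel set of coefficient sequences and $b\in\ell^2$, then $\PP(g-b\in\Omega)\ge e^{-\|b\|_2^2/2}\,\PP(g\in\Omega)$.

\emph{Anderson's inequality.} Translating a symmetric convex set does not increase its measure under a centered Gaussian law.

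\emph{The Remez inequality} \cite{BG}. If $V\subset\mathbb R^d$ is a convex body and $P\neq0$ is a polynomial of degree at most $m$, where $m\ge1$, then
\begin{equation}\label{remez}
\big|\{x\in V:|P(x)|\le z\sup\nolimits_V|P|\}\big|\le4d\,z^{1/m}|V|\qquad(z>0).
\end{equation}

\emph{Cartan's estimate} (\cite[Lecture 11]{levin}, applied along a chain of discs). Let $\phi$ be holomorphic in the complex $\frac14$-neighborhood of $[0,1]$, with $|\phi|\le e^L|\phi(0)|$ there and $L\ge1$. For $0<\varepsilon\le\frac12$, we have $|\phi|\ge\varepsilon^{CL}|\phi(0)|$ on $[0,1]$, outside a set of length $\varepsilon$.

\section{Generalization properties}\label{generalization}
This section reduces the error of the method to the probability that one projection is good. The arguments are standard. We use the noise condition with exponent $q\in[0,\infty]$ and constant $M\ge1$:
\begin{equation}\label{noise}
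\mu(|\eta|\le z)\le Mz^q\quad\text{for all }z>0 .
\end{equation}
For $q=0$ it always holds, and for $q=\infty$ we read it as $|\eta|\ge1/M$ almost surely. It implies $\mu(f\ne f^*)\le C\mc E(f)^\theta$ for every $f$, where $\theta=q/(q+1)$ \cite{tsybakov}. Put
\[
\kappa=\frac1{2-\theta}=\frac{q+1}{q+2},
\]
with $\theta=\kappa=1$ when $q=\infty$.

\begin{lemma}\label{erm}
Assume \eqref{noise}. Let $\mc F$ be a fixed set of $n$ classifiers, or a fixed union of $n$ families $\mc H(F)$. Any minimizer $\hat f$ of the training error over $\mc F$ satisfies
\[
\EE\,\mc E(\hat f)\le3\inf_{f\in\mc F}\mc E(f)+C\Big(\frac{\ln(2nN)}N\Big)^{\kappa}.
\]
\end{lemma}
\begin{proof}
Group the members of each $\mc H(F)$ by their orientation and by $\lfloor N\mu(F>\tau)\rfloor$. In the finite case, use groups of one element. There are at most $2n(N+1)$ groups, and the members of a group all agree outside a set of $\mu$-measure at most $1/N$. Let $\xi(x,y)$ be the smallest loss in the group at $(x,y)$, minus the loss of $f^*$. For every $f$ in the group,
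\[
\EE\xi\ge\mc E(f)-1/N,\qquad \EE\xi^2\le C\mc E(f)^\theta+1/N .
\]
Let $\Lambda=C\ln(2nN)/N$, which we may assume is at most $1$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ every $f\in\mc F$ satisfies
\[
\Rt(f)-\Rt(f^*)\ge\mc E(f)-\sqrt{\Lambda\mc E(f)^\theta}-\Lambda\ge\tfrac12\mc E(f)-C\Lambda^\kappa .
\]
In the same way, a fixed $f_0\in\mc F$ satisfies $\Rt(f_0)-\Rt(f^*)\le\frac32\mc E(f_0)+C\Lambda^\kappa$ with probability at least $1-1/N$. The claim follows from $\Rt(\hat f)\le\Rt(f_0)$.
\end{proof}

The number of projections can be chosen from the data. Run the method on one half of the sample with $n=2^{2^i}$ for $1\le i\le\lceil\log_2N\rceil$. Let $\hat f_N$ be the resulting classifier that makes the fewest errors on the other half.

\begin{corollary}\label{holdout}
Assume \eqref{noise}. If $\PP(\mc E(\sign F_k)\le\gamma)\ge e^{-L}$ and $N$ is large, then
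\[
\EE\,\mc E(\hat f_N)\le9\gamma+C\Big(\frac{L+\ln N}N\Big)^\kappa .
\]
\end{corollary}
\begin{proof}
Take the first $n$ on the list with $n\ge Ne^L$. If there is none, the bound is trivial. Otherwise $\ln n\le2(L+\ln N)$, and with probability at least $1-e^{-N}$ the family $\mc F_{n,k}$ contains a classifier with reducible error at most $\gamma$. Apply Lemma \ref{erm} to the first half, given the directions, and then to the second half, given the candidates.
\end{proof}

\section{Approximation properties}\label{approximation}
\subsection{Behavior of the random polynomial at one scale}
We need two estimates. The first says that on a cube of side about $e^{-u}$, the function $F_k$ has few degrees of freedom above the level $e^{-u^3}$. The second says that at a slightly larger scale it can follow any simple shape of about that size.

\begin{lemma}\label{taylor}
Let $u$ be large, $s=\lfloor3u^2\rfloor-d-2$ and $z\in K$. Let $F^z$ be the Taylor polynomial of $F_k$ at $z$ of degree $s-1$. Each of its coefficients, in powers of $x-z$, has standard deviation at most $e^{3u^3}$. On $\Omega_\lambda$ we have
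\[
|F_k(x)-F^z(x)|\le\lambda e^{-u^3}\qquad\text{for all }x\in K\text{ with }\|x-z\|\le e^{-u-3}.
\]
\end{lemma}
\begin{proof}
Since $3u^2v-v^3\le2u^3$ for $v\ge0$, we have $\sigma_\nu\nn^{s+d+2}\le e^{2u^3}$. Therefore
\begin{equation}\label{moment}
\sum_\nu\sigma_\nu\nn^{s+1}\le Ce^{2u^3}.
\end{equation}
The derivative of $\arccos$ has modulus less than $2$ on the complex disc of radius $\frac34$ about $0$. Hence $|T_\nu|\le e^{1/2}<2$ on the polydisc of radius $1/(4\nn)$ about any point of $K$. By Cauchy's inequalities, the Taylor coefficients of $T_\nu$ of order less than $s$ are at most $2(4\nn)^s$ in modulus. By \eqref{moment}, the standard deviations are at most $C4^se^{2u^3}\le e^{3u^3}$.

Cauchy's inequality and Lagrange's formula on the segment from $z$ to $x$ bound the Taylor remainder of $T_\nu$ by $2(4\nn\|x-z\|)^s$. As $4\|x-z\|\le e^{-u-1}$, the remainder of $F_k$ on $\Omega_\lambda$ is at most
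\[
C\lambda\exp\big(2u^3-(u+1)(3u^2-d-3)\big)\le\lambda e^{-u^3}.\qedhere
\]
\end{proof}

For a smooth function $W=\sum_\nu\widehat W_\nu T_\nu$ on $[-1,1]^d$, put
\[
\Pi_kW=\sum_{|\nu|\le k}\widehat W_\nu T_\nu,\qquad\|W\|_H^2=\sum_\nu\widehat W_\nu^2/\sigma_\nu^2 .
\]
Fix a function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and satisfies $|\chi^{(m)}|\le(Cm^2)^m$ for all $m\ge1$. Any such cutoff of Gevrey class two will do. For a cube $B$ with center $z$ and side $h$, let $\chi_B(x)=\prod_i\chi((x_i-z_i)/h)$. Finally, let
\[
w(\ell)=\exp\big(-(\ell+12\ln\ell)^3\big).
\]

\begin{lemma}\label{bump}
Let $B$ have side $h=e^{-\ell}$, with $\ell$ large. Let $P$ be a polynomial of degree at most $h^{-1/2}$ with $|P|\le1$ on $[-1,1]^d$. Then $W=w(\ell)\chi_BP$ satisfies
\[
\|W\|_H\le e^{-\ell^2},\qquad\|W-\Pi_kW\|_\infty\le e^{-\ln^3k}\quad\text{for }k\ge h^{-2}.
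\]
\end{lemma}
\begin{proof}
Let $\psi=\chi_BP$. Markov's inequality for polynomials gives $|\partial_i^jP|\le h^{-j}$ on $[-1,1]^d$. By Leibniz's rule, $|\partial_i^j\psi|\le(Cm^2/h)^m$ for $j\le m$ and $m\ge1$. Fa\`a di Bruno's formula is a sum over at most $m^m$ set partitions, so
\[
|\partial_{\theta_i}^m\psi(\cos\theta_1,\dots,\cos\theta_d)|\le(Cm^3/h)^m .
\]
The numbers $\widehat\psi_\nu$ are the cosine coefficients of this periodic function. Integrating by parts $m$ times in the variable with the largest $\nu_i$ gives $|\widehat\psi_\nu|\le2^d(Cm^3/(h|\nu|))^m$. We also have $|\widehat\psi_\nu|\le2^d$. The choice $m=\lfloor(h|\nu|/(eC))^{1/3}\rfloor$ yields
\begin{equation}\label{decay}
|\widehat\psi_\nu|\le C\exp\big(-(h|\nu|)^{1/3}/C\big).
\end{equation}
Write $v=\ln\nn$ and $v_0=\ell+10\ln\ell$. For $v>v_0$ we have
\[
(h|\nu|)^{1/3}=\ell^{10/3}e^{(v-v_0)/3},\qquad v^3\le v_0^3e^{3(v-v_0)/v_0}\le8\ell^3e^{(v-v_0)/3}.
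\]
Thus $(h|\nu|)^{1/3}\ge\ell^{1/3}v^3/8$, and \eqref{decay} gives $|\widehat\psi_\nu|\le\sigma_\nu^2$ for large $\ell$. Consequently
\[
\sum_{v>v_0}|\widehat\psi_\nu|/\sigma_\nu\le1,\qquad\sum_{v\le v_0}|\widehat\psi_\nu|/\sigma_\nu\le Ce^{dv_0+v_0^3}.
\]
The bound on $\|W\|_H$ follows because $(\ell+12\ln\ell)^3-v_0^3\ge6\ell^2\ln\ell$. The bound on the truncation error follows from the first sum, because $k\ge e^{v_0}$.
\end{proof}

\subsection{Prescribing the sign at many scales at once}
A \emph{$(t,a)$-patchwork} is a list of at most $t$ pairs $(B_i,P_i)$. Here $B_i\subset K$ is a cube with side in $[t^{-a},t^{-1/a}]$, and $P_i$ is a polynomial of degree at most $a\ln t$ with $|P_i|\le1$ on $[-1,1]^d$. The patchwork \emph{assigns} the label $y$ to the point $x$ if
\begin{itemize}
\item $yP_i(x)\ge0$ for every $i$ with $x\in2B_i$, and
\item $yP_i(x)\ge e^{-a\ln^2t}$ for some $i$ with $x\in B_i$.
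\end{itemize}
The cubes may overlap and may have very different sizes. The following bound depends only on their number.

\begin{theorem}\label{patchwork}
Fix $a\ge1$. Let $t$ be large and $k\ge t^{2a}$. For every $(t,a)$-patchwork, with probability at least $\exp(-t\ln^{15d+4}t)$, the classifier $\sign F_k$ agrees with all the labels that the patchwork assigns.
\end{theorem}
\begin{proof}
Let $B_i$ have side $e^{-\ell_i}$, so that $a^{-1}\ln t\le\ell_i\le a\ln t$. Put $u_i=\ell_i+13\ln\ell_i\le\frac32a\ln t$. By \eqref{event}, we can fix $\lambda=\lambda(d)$ with $\PP(\Omega_\lambda)\ge\frac12$.

We first build a target whose size is matched to the local scale:
\[
W=\sum_iw(\ell_i)\chi_{B_i}P_i .
\]
By Lemma \ref{bump},
\begin{equation}\label{target}
\|W\|_H\le te^{-a^{-2}\ln^2t}\le1,\qquad\|W-\Pi_kW\|_\infty\le te^{-8a^3\ln^3t}\le\min_ie^{-u_i^3}.
\end{equation}
Suppose that $x$ is assigned the label $y$. Then no term of $yW(x)$ is negative, and for some $i$ with $x\in B_i$,
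\begin{equation}\label{margin}
yW(x)\ge w(\ell_i)e^{-a\ln^2t}\ge\exp\big(-u_i^3+3\ell_i^2\ln\ell_i-a\ln^2t\big)\ge(\lambda+3)e^{-u_i^3}.
\end{equation}

Next we make the random polynomial small on each cube. Divide $B_i$ into $\lceil e^3\ell_i^{13}\rceil^d$ equal subcubes, whose sides are at most $e^{-u_i-3}$. At the center of each, take the Taylor polynomial of Lemma \ref{taylor} with $u=u_i$. It has at most $(3u_i^2)^d$ coefficients. Let $\Omega$ be the event that $\Omega_\lambda$ holds and that, for every $i$, all these coefficients are at most $e^{-2u_i^3}$ in modulus. On $\Omega$,
\begin{equation}\label{small}
|F_k|\le(\lambda+1)e^{-u_i^3}\quad\text{on }B_i,\text{ for every }i .
\end{equation}
There are at most $Ct\ln^{15d}t$ conditions on Taylor coefficients. By Lemma \ref{taylor}, each has probability at least $e^{-6u_i^3}\ge e^{-C\ln^3t}$. These conditions and the independent conditions defining $\Omega_\lambda$ all bound the modulus of a centered Gaussian variable. The Khatri--\v Sid\'ak inequality gives
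\[
\PP(\Omega)\ge\tfrac12\exp(-Ct\ln^{15d+3}t).
\]

Finally, shift $\Omega$ by the vector $(\widehat W_\nu/\sigma_\nu)_{|\nu|\le k}$, whose norm is at most $1$. With probability at least $e^{-1/2}\PP(\Omega)$, the bound \eqref{small} holds with $F_k-\Pi_kW$ in place of $F_k$. By \eqref{target} we then have $|F_k-W|\le(\lambda+2)e^{-u_i^3}$ on every $B_i$, and \eqref{margin} gives $yF_k(x)>0$.
\end{proof}

\subsection{Comparison with decision trees}
The rules in neighboring leaves of a tree are unrelated, whereas a patchwork needs each polynomial to be correct on a doubled cube. The next lemma joins the rules together.

\begin{lemma}\label{gluing}
Fix $r,A\ge1$. There is a constant $a$ with the following property. For large $t$ and every $c\in\mc T(t,r)$, there are a set $Z$ with $|Z|\le t^{-A}$ and an $(8^dt,a)$-patchwork of disjoint dyadic cubes that assigns the label $c(x)$ to every $x\in K\setminus Z$.
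\end{lemma}
\begin{proof}
Call a dyadic cube \emph{internal} if it is not contained in a leaf. There are fewer than $t$ internal cubes. Start from the cubes of level $\lceil d^{-1}\log_2t\rceil$, and keep subdividing any cube that equals or touches an internal cube of its own size. At most $3^dt$ cubes are subdivided, so at most $2^dt+6^dt\le8^dt$ cubes remain. Discard those with side less than $t^{-A-2}$ and put them in $Z$.

Let $B$ be a retained cube. The set $2B\cap K$ is covered by at most $3^d$ dyadic cubes of the size of $B$, each inside a leaf. List the nonzero polynomials used in these leaves, together with the $2d$ affine functions that define the faces of $B$. This gives $p_1,\dots,p_m$ with $m\le3^dr+2d$. Normalize each to have supremum norm $1$ on $[-1,1]^d$. Away from their zeros,
\[
c=\Theta(\sign p_1,\dots,\sign p_m)\quad\text{on }2B\cap K
\]
for some $\Theta:\{-1,1\}^m\to\{-1,1\}$. Let $b=\lceil r(A+2)\log_2t\rceil$, and add to $Z$ all the sets $\{x\in K:|p_i(x)|<2^{-b}\}$, for all retained cubes. By \eqref{remez}, $|Z|\le Ct\cdot t^{-A-2}\le t^{-A}$.

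Define
\[
V(z)=\prod_{j=0}^b(z+2^{-j})^{2m},\qquad P=\sum_{\omega\in\{-1,1\}^m}\Theta(\omega)\prod_{i=1}^mV(\omega_ip_i).
\]
For $2^{-b}\le z\le1$, all the ratios $|z-2^{-j}|/(z+2^{-j})$ are at most $1$, and one of them is at most $\frac13$. Hence $0\le V(-z)\le9^{-m}V(z)$. At a point of $(2B\cap K)\setminus Z$, the term with $\omega_i=\sign p_i$ therefore dominates:
\[
cP\ge(1-2^m9^{-m})\prod_iV(|p_i|)\ge\tfrac12\,2^{-2m^2b(b+1)}.
\]
Also $\deg P\le2m^2r(b+1)$, and $|P|\le2^{m+2m^2(b+1)}$ on $[-1,1]^d$. Divide $P$ by this last bound and attach it to $B$. Since $m\le C$ and $b\le C\ln t$, the resulting list is the required patchwork for a suitable constant $a$.
\end{proof}

\begin{theorem}\label{trees}
Fix $r,A\ge1$. There is a constant $D$ such that the following hold for all large integers $t$ and all $k$ with $t^D\le k\le\infty$.
\begin{itemize}
\item[(a)] For every $c\in\mc T(t,r)$,
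\[
\PP\big(\Delta(\sign F_k,c)\le t^{-A}\big)\ge\exp(-t\ln^{15d+5}t).
\]
\item[(b)] With probability at least $1-e^{-t}$, every $f\in\mc H(F_k)$ satisfies $\Delta(f,c)\le t^{-A}$ for some $c\in\mc T(t\ln^{13d+2}t,\,D\ln^2t)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{gluing} and Theorem \ref{patchwork}.

For part (b), put $\varepsilon=t^{-A}/2$, $j_0=\lceil d^{-1}\log_2t\rceil$ and $j_1=\lceil(A+2)\log_2t\rceil$. For $j_0\le j\le j_1$ let
\[
u_j=j\ln2-3,\qquad\delta_j=te^{-u_j^3}.
\]
Note that $d^{-1}\ln t-3\le u_j\le(A+2)\ln t$. Call a dyadic cube $Q$ of level $j$ \emph{flat for $\tau$} if
\[
|\{x\in Q:|F_k(x)-\tau|\le\delta_j\}|>\varepsilon|Q| .
\]
We show that there are few flat cubes, and then use them as the internal nodes of a tree.

\emph{Values at separated points.} Fix $j$, and write $u=u_j$, $\ell=u-13\ln u$, $h=e^{-\ell}$ and $w=w(\ell)$. Then
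\[
h=e^3u^{13}2^{-j},\qquad w\ge e^{-(u-\ln u)^3}\ge e^{-u^3+u^2}.
\]
Let $x_0,\dots,x_t\in K$ be at mutual distances at least $h$, and let $B_i$ be the cube of side $h$ centered at $x_i$. Given real numbers $b_i$, put $W=w\sum_i\sign(b_i)\chi_{B_i}$, so that $W(x_i)=w\sign b_i$. If $D\ge2(A+2)$, Lemma \ref{bump} gives $\|W\|_H\le1$ and $\|W-\Pi_kW\|_\infty\le w/2$. By the Cauchy--Schwarz inequality,
\[
\operatorname{Var}\Big(\sum_ib_iF_k(x_i)\Big)^{1/2}\ge\sum_ib_i\,\Pi_kW(x_i)\ge\frac w2\sum_i|b_i| .
\]
Hence the conditional standard deviation of $F_k(x_i)$, given $F_k(x_0),\dots,F_k(x_{i-1})$, is at least $w/2$. Conditioning successively, we obtain
\begin{equation}\label{lnd}
\PP\Big(\max_i|F_k(x_i)-F_k(x_0)|\le2\delta_j\Big)\le(4\delta_j/w)^t\le(4te^{-u_j^2})^t .
\end{equation}

\emph{Counting flat cubes.} Take cubes $Q_0,\dots,Q_t$ of level $j$ at mutual distances at least $h$. If they are all flat for one $\tau$, then the event in \eqref{lnd} holds on a fraction at least $\varepsilon^{t+1}$ of $Q_0\times\dots\times Q_t$. By Fubini's theorem and Markov's inequality, this has probability at most $\varepsilon^{-t-1}(4te^{-u_j^2})^t$. Summing over all levels and all choices of cubes gives at most
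\[
\sum_{j=j_0}^{j_1}(2^{jd}/\varepsilon)^{t+1}(4te^{-u_j^2})^t\le\exp\big(Ct\ln t-t\ln^2t/(2d^2)\big)\le\tfrac12e^{-t}.
\]
Together with \eqref{event}, this shows that with probability at least $1-e^{-t}$ the event $\Omega_t$ holds and no such family of flat cubes exists. We work on this event. A cube of level $j$ is within distance $h$ of at most $C\ln^{13d}t$ cubes of that level. By considering a maximal separated family, we see that for every $\tau$ each level has at most $Ct\ln^{13d}t$ flat cubes.

\emph{Building the tree.} Fix $\tau$. Start from level $j_0$ and subdivide flat cubes, stopping at level $j_1$. The number of leaves is at most $Cj_1t\ln^{13d}t\le t\ln^{13d+2}t$. On a leaf of level $j$ with center $z$, use the rule $\sign(F^z-\tau)$, where $F^z$ is given by Lemma \ref{taylor} with $u=u_j$. Its degree is at most $3(A+2)^2\ln^2t$, and $|F_k-F^z|\le\delta_j$ on the leaf. If the leaf is not flat, the rule differs from $\sign(F_k-\tau)$ on a fraction at most $\varepsilon$ of it. The flat leaves have level $j_1$, so their total volume is at most $Ct^{-A-1}\ln^{13d}t\le\varepsilon$. The total disagreement is at most $2\varepsilon=t^{-A}$. Negating the rules handles the other orientation.
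\end{proof}

This describes the problems that have a large Rashomon ratio. Let $\mu$ have density at most $M$, with arbitrary labels. If a tree in $\mc T(t,r)$ has population error $z$, then $n=\exp(t\polylog t)$ projections reach the error $z+Mt^{-A}$ with high probability. If $n<e^t/2$ projections reach the error $z$ with probability at least $\frac12$, then a tree of the size and order given in (b) has error at most $z+Mt^{-A}$.

\subsection{The case of monomial features}
For monomials, $G_k$ is analytic on a fixed complex neighborhood of $K$, uniformly in $k$. It cannot be extremely small on one cube without being small everywhere, and the mechanism above is lost.

\begin{theorem}\label{monomials}
There is $C=C(d)$ such that the following hold for every integer $m\ge1$, every $k$ with $m\le k\le\infty$, and $0<\varepsilon\le\frac12$.
\begin{itemize}
\item[(a)] For every polynomial $P$ of degree at most $m$,
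\[
\PP\big(\Delta(\sign G_k,\sign P)\le\varepsilon\big)\ge\exp\big(-C(m\ln(1/\varepsilon))^{d+1}\big).
\]
\item[(b)] With probability at least $1-e^{-m^{d+1}}$, every $f\in\mc H(G_k)$ satisfies $\Delta(f,\sign P)\le\varepsilon$ for some polynomial $P$ of degree at most $Cm\ln(1/\varepsilon)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\|P\|_2$ be the Euclidean norm of the monomial coefficients. Parseval's identity and Bernstein's bound on the growth of a polynomial off an interval, applied in each variable, give
\begin{equation}\label{coeff}
\|P\|_2\le\sup_{|z_1|=\dots=|z_d|=1}|P(z)|\le C^m\sup_K|P|\qquad(\deg P\le m).
\end{equation}

(a) We may assume that $P\ne0$ and $\|P\|_2=1$. By \eqref{remez} and \eqref{coeff}, we have $|P|>\delta:=(\varepsilon/C)^m$ outside a subset of $K$ of volume $\varepsilon$. The conditions $|g_\nu|\le4^{-d}\delta(3/2)^{|\nu|}$, imposed for all $\nu$, imply $\sup_K|G_k|\le\delta$. Put $L=\ln(4^d/\delta)$. At most $CL^d$ of these bounds are less than $1$, and each of them holds with probability at least $e^{-CL}$. The others grow geometrically with $|\nu|$, and hold together with probability at least $e^{-CL^d}$. The shift inequality now gives $\PP(\sup_K|G_k-P|\le\delta)\ge e^{-CL^{d+1}}$, which proves (a).

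(b) There are at least $m^d/d!$ indices with $1\le|\nu|\le m$. Condition on the coefficients of degree greater than $m$. For $\delta\le C^{-m}$, Anderson's inequality and \eqref{coeff} give
\[
\PP\big(\sup_K|G_k-G_k(0)|\le\delta\big)\le\PP\big(\sup_K|G_m-G_m(0)|\le\delta\big)\le(C^m\delta)^{m^d/d!}.
\]
Take $\lambda=1/\delta=e^{C_0m}$ with a large constant $C_0$. With probability at least $1-e^{-m^{d+1}}$, the event $\Omega_\lambda$ holds and $\sup_K|G_k-G_k(0)|>\delta$. In that case $|G_k|\le C\lambda$ on the polydisc of radius $\frac34$ about $0$.

If $|\tau|>\sup_K|G_k|$, the classifier is constant. Otherwise choose $x_0\in K$ with $|G_k(x_0)-\tau|\ge\delta/2$. For each $x_1\in\partial K$, apply Cartan's estimate to
\[
\phi(s)=G_k(x_0+s(x_1-x_0))-\tau,
\]
with $L=Cm$ and with $\varepsilon/d$ in place of $\varepsilon$. In polar coordinates about $x_0$, the parameter $s$ of a uniform point of $K$ has density $d\,s^{d-1}\le d$ on each segment. Hence $|G_k-\tau|\ge\varepsilon^{Cm}$ outside a subset of $K$ of volume $\varepsilon$. On the other hand, on $K$ we have
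\[
\Big|\sum_{J<|\nu|\le k}g_\nu x^\nu\Big|\le\lambda\sum_{|\nu|>J}|\nu|2^{-|\nu|}\le C\lambda(3/4)^J .
\]
This is less than $\varepsilon^{Cm}$ when $J$ is a large constant multiple of $m\ln(1/\varepsilon)$. Truncating $G_k-\tau$ at degree $J$ therefore preserves its sign outside the exceptional set.
\end{proof}

\section{Optimal rates from a single random function}\label{statistics}
From now on $N$ is large, and we fix any $k\ge N^{\ln N}$, for instance $k=\infty$. The classifier $\hat f_N$ of Section \ref{generalization} then depends on no property of the distribution.

We describe smoothness by local approximation. Let $e_Q$ be the error of the best uniform approximation of $\eta:K\to[-1,1]$ on $2Q\cap K$ by polynomials of degree at most $\beta$. Let $\mc X\subset K$ satisfy $\mu(\mc X)=1$, and let $\mc Q_j$ be the set of dyadic cubes of level $j$ that meet $\mc X$. For positive $\beta,p,d_0$ with $\beta p>d_0$, consider the condition
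\begin{equation}\label{smooth}
\#\mc Q_j\le M2^{jd_0},\qquad\sum_{Q\in\mc Q_j}e_Q^p\le M2^{j(d_0-\beta p)}\qquad\text{for all }j\ge0 .
\end{equation}
The first inequality says that the support has dimension at most $d_0$. If $\eta$ is $\beta$-H\"older, the second follows from it by Taylor's theorem, after enlarging $M$. With $d_0=d$, the condition also holds on balls of the Besov space $B^\beta_{p,\infty}$, by the description of this space through local polynomial approximation \cite[Section 3.5]{triebel}. Such functions may be much rougher in some places than in others.

\begin{theorem}\label{rates}
Assume the noise condition \eqref{noise}.
\begin{itemize}
\item[(a)] Fix $r,A\ge1$, and let $\mu$ have density at most $M$. For every integer $t\ge N^{1/A}$,
\[
\EE\,\mc E(\hat f_N)\le9\inf_{c\in\mc T(t,r)}\mc E(c)+C\Big(\frac{t\ln^{15d+5}N}N\Big)^{\kappa}.
\]
\item[(b)] Let $q<\infty$ and assume \eqref{smooth}. With no further condition on $\mu$,
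\[
\EE\,\mc E(\hat f_N)\le C\,N^{-\frac{\beta(q+1)}{\beta(q+2)+d_0}}\,\ln^{15d+5}N .
\]
\end{itemize}
\end{theorem}
\begin{proof}
In (a) we may assume $t\le N$. By Theorem \ref{trees}(a), Corollary \ref{holdout} applies with $\gamma=\mc E(c)+M/N$ and $L=t\ln^{15d+5}N$.

For (b), let $h=2^{-J}$ be within a factor of two of $N^{-1/(\beta(q+2)+d_0)}$. Start from $\mc Q_J$. Whenever $e_Q>h^\beta$, replace $Q$ by those of its children that meet $\mc X$. By \eqref{smooth}, the number of cubes subdivided at level $j\ge J$ is at most
\[
Mh^{-\beta p}2^{j(d_0-\beta p)}=Mh^{-d_0}2^{-(j-J)(\beta p-d_0)} .
\]
The process therefore ends by level $CJ$, with at most $t=\lceil Ch^{-d_0}\rceil$ cubes that cover $\mc X$. Attach to each cube $Q$ the best approximation of $\eta$ on $2Q\cap K$. It is bounded by $2$ on $Q$, and hence by $N^C$ on $[-1,1]^d$, by \eqref{remez}. After division by $N^C$ we obtain a $(t,a)$-patchwork for a constant $a$. It assigns the Bayes label to every $x\in\mc X$ with $|\eta(x)|\ge2h^\beta$. A classifier that agrees with these labels has reducible error at most $M(2h^\beta)^{q+1}$. Theorem \ref{patchwork} and Corollary \ref{holdout} finish the proof, since $(t/N)^\kappa\le Ch^{\beta(q+1)}$.
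\end{proof}

For integer $d_0\le d$, no classifier achieves a better exponent than the one in (b). This holds already for H\"older regression functions on a coordinate plane of dimension $d_0$ \cite[Theorem 4.1]{AT}.

\subsection{Stopping at the first projection that fits}
When the labels are noiseless, we need neither a threshold nor a validation set. Draw copies of $F_k$ until the sign of one of them fits all the training labels, and call that sign $\tilde f_N$. The accepted polynomial is a draw from the posterior of the Gaussian prior $F_k$ in the model $y=\sign F_k(x)$.

\begin{theorem}\label{interpolation}
Fix $r,A\ge1$, and let $\mu$ have density at most $M$. Suppose that $N^{1/A}\le t\le N$ and that some $c\in\mc T(t,r)$ has $\Rp(c)\le t/N$. With probability at least $1-C/N$, the procedure stops and
\[
\Rp(\tilde f_N)\le\frac{t\ln^{15d+6}N}N .
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{gluing} with $2A$ in place of $A$, so that $|Z|\le N^{-2}$. Call a training point an \emph{outlier} if $c$ misclassifies it. With probability at least $1-C/N$, no training point lies in $Z$, there are at most $2t$ outliers, and the training points are more than $N^{-3}$ apart.

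Modify the patchwork as follows. As long as a cube $B$ has side greater than $N^{-4}$ and $2B$ contains an outlier, replace $B$ by its children and let them inherit its polynomial. Their doubles lie in $2B$. Each outlier causes at most $3^d$ subdivisions per level, so at most $t'=\lceil Ct\ln N\rceil$ cubes remain. If the double of a remaining cube contains an outlier, it contains no other training point, and we replace its polynomial by the label of that outlier. The result is a $(t',a')$-patchwork, for a constant $a'$, that assigns to every training point its own label.

By Theorem \ref{patchwork}, each draw fits the sample with probability at least $e^{-L}$, where $L=Ct\ln^{15d+5}N$. With probability at least $1-1/N$, the procedure stops within $Ne^L$ draws.

We conclude with a union bound over the index of the draw, as in \cite{buzaglo}. The probability that draw $i$ fits the sample and has population error above $\ln(2Ni^2)/N$ is at most $1/(2Ni^2)$. The sum over $i$ is at most $1/N$. Outside these events, $\Rp(\tilde f_N)\le(2L+3\ln N+1)/N$.
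\end{proof}

\subsection{Comparison with the best polynomial classifier}
One might expect that optimizing the coefficients, at a well-chosen degree, would do at least as well as drawing them at random. This fails, because one degree has to serve all parts of the distribution.

\begin{theorem}\label{gain}
Let $d\ge2$. For every large $N$ there is a distribution for which
\[
\EE\,\mc E(\hat f_N)\le CN^{-1+1/d}\ln^{15d+5}N\qquad\text{and}\qquad\EE\,\mc E(\bar f)\ge\frac1{256}.
\]
Here $\bar f$ is any minimizer of the training error among the signs of polynomials of degree at most $\bar k$, and $\bar k$ may depend arbitrarily on the sample and on the distribution.
\end{theorem}
\begin{proof}
Let $m=\lceil N^{1/d}\rceil$, so that $N\le m^d\le2N$. Spread half of the mass uniformly over a product grid $S_1$ with $m$ points per side in $[\frac14,\frac12]^d$, where the label is $1$ with probability $\frac34$. Spread the other half uniformly over a set $S_2$ of $4dm$ equally spaced points that span the segment $[-\frac14,\frac14]$ of the first axis. Give these points deterministic, alternating labels.

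Tile $[\frac14,\frac12]^d$ by $\lceil m^{1/d}\rceil^d$ equal cubes carrying the constant polynomial $1$. Center a cube of side $1/(16dm)$ at each point of $S_2$, carrying the label of that point. This is a patchwork of $O(m)$ cubes that assigns the Bayes label on the whole support. Condition \eqref{noise} holds with $q=\infty$, so the first bound follows from Theorem \ref{patchwork} and Corollary \ref{holdout}.

If $\bar k\le dm$, then $\bar f$ changes value at most $dm$ times along $S_2$. It therefore misclassifies at least $(3dm-1)/2\ge dm$ points of $S_2$, and $\mc E(\bar f)\ge\frac18$.

Suppose that $\bar k>dm$. Any polynomial $P$ of degree at most $\bar k$ can be replaced by $P(x_1,0,\dots,0)+x_2U(x)$, where $U$ has degree less than $m$ in each variable. This keeps the degree at most $\bar k$, preserves the values on $S_2$, and produces arbitrary values on $S_1$. So $\bar f$ minimizes the training error at each point of $S_1$ separately. Let $\rho$ be the fraction of the points of $S_1$ that appear exactly once in the sample, and with label $-1$. Then $\mc E(\bar f)\ge\rho/4$.

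In both cases $\mc E(\bar f)\ge\rho/8$. The second bound follows from
\[
\EE\rho=\frac N{8m^d}\Big(1-\frac1{2m^d}\Big)^{N-1}\ge\frac1{32}.\qedhere
\]
\end{proof}

\section{Number of projections needed for a smooth decision boundary}\label{boundary}
Let $d\ge2$ and $\beta\ge1$. Let $\mc B_\beta$ consist of the classifiers $\sign(x_d-\zeta(x_1,\dots,x_{d-1}))$, where $\zeta$ lies in the unit ball of the H\"older space $C^\beta$.

The graph of $\zeta$ meets at most $C2^{j(d-1)}$ dyadic cubes of level $j$. Subdivide the cubes that it meets down to side $h$, and in the smallest ones replace $\zeta$ by a Taylor polynomial. This gives a tree of bounded order with $O(h^{1-d})$ leaves and disagreement $O(h^\beta)$. Thus, for $r=\lceil\beta\rceil$,
\begin{equation}\label{fragment}
\inf_{c\in\mc T(t,r)}\Delta(f,c)\le Ct^{-\beta/(d-1)}\qquad\text{for all }f\in\mc B_\beta .
\end{equation}
Suppose that $f^*\in\mc B_\beta$ and that $\mu$ has a bounded density, and take $t=\lceil CN^{(d-1)/(\beta+d-1)}\rceil$. Then Theorem \ref{rates}(a) with $q=\infty$, and Theorem \ref{interpolation} in the noiseless case, both give the error
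\[
N^{-\beta/(\beta+d-1)}\polylog N .
\]
Up to logarithms this is the minimax rate for boundary estimation \cite{KT}, and it is attained for all $\beta$ at once.

We end with the number of projections. Let $n(\varepsilon)$ be the least $n$ such that, for some $k$, each $f\in\mc B_\beta$ is within $\Delta$-distance $\varepsilon$ of a member of $\mc F_{n,k}$ with probability at least $\frac12$.

\begin{corollary}\label{howmany}
As $\varepsilon\to0$, up to powers of $\ln(1/\varepsilon)$,
\[
\ln n(\varepsilon)\asymp
\begin{cases}
\varepsilon^{-(d-1)/\beta}&\text{for the features }\sigma_\nu T_\nu,\\
\varepsilon^{-(d+1)/\beta}&\text{for the monomials}.
\end{cases}
\]
No choice of features and no law of the directions gives a smaller exponent than the first.
\end{corollary}
\begin{proof}
The first upper bound follows from \eqref{fragment} and Theorem \ref{trees}(a). For the lower bound, $\mc B_\beta$ contains at least $\exp(\varepsilon^{-(d-1)/\beta}/C)$ classifiers at mutual distances at least $4\varepsilon$, by the usual construction with disjoint bumps \cite{KT}. Each family $\mc H(F)$ consists of two nested families of sets, so it comes within $\varepsilon$ of at most $C/\varepsilon$ of these classifiers. On average, half of them must be approximated. This forces $\ln n\ge\varepsilon^{-(d-1)/\beta}/C$, whatever the law of $F$.

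For monomials, Jackson's theorem approximates $\zeta$ uniformly within $\varepsilon/2$ by a polynomial of degree at most $C\varepsilon^{-1/\beta}$. Theorem \ref{monomials}(a) gives the upper bound.

For the lower bound, take $\zeta=\alpha\sin(2\pi\omega x_1)$, where $\omega$ is a positive integer and $\alpha=\omega^{-\beta}/C$. Consider a line parallel to the first axis with $|x_d|\le\alpha/2$. Along it, the target takes alternating values on $2\omega$ disjoint open intervals of length $1/(3\omega)$. Group these into $\omega$ consecutive pairs. A polynomial of degree at most $\omega/2$ has constant sign across at least half of the pairs, so it is wrong on a set of length at least $\frac16$. Its $\Delta$-distance from the target is therefore at least $\alpha/6$. Choose $\omega$ of order $\varepsilon^{-1/\beta}$ so that $\alpha/6>2\varepsilon$, and let $m=\lfloor\omega/(2C\ln(1/\varepsilon))\rfloor$, with $C$ from Theorem \ref{monomials}. If $k<m$, no member of $\mc F_{n,k}$ is within $\varepsilon$ of the target. If $k\ge m$, Theorem \ref{monomials}(b) shows that some member is within $\varepsilon$ with probability at most $ne^{-m^{d+1}}$. Hence $\ln n(\varepsilon)\ge m^{d+1}-\ln2$.
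\end{proof}

\end{document}
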